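\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm,booktabs,cite}

\newcommand{\UI}{\operatorname{UI}}
\newcommand{\conc}{\operatorname{conc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sI}{\mathsf{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Which Information Decompositions\\Can Be Realized by Random Variables?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partial information decomposition (PID) says how much of the information that $X$ and $Y$ carry about a message $M$ is redundant, unique or synergistic, but it does not exhibit these parts. We call a decomposition \emph{realizable} if many independent copies of $M$ can be cut into a sequence of random variables of the prescribed total sizes, each purely of one type given its predecessors, up to a vanishing error per copy.
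For two sources with $I(M;X,Y)<\infty$, we determine all realizable decompositions. The answer is governed by a single-copy quantity $\UI^*$, a multi-round version of the Markov-based unique information of Gurushankar, Venkatesh and Grover. It yields a non-negative, symmetric and additive PID, and it is computable on finite alphabets.
For a finite message and any number of sources, we show that the Williams--Beer decomposition is realizable. The decomposition of Bertschinger et al.\ is realizable for nondegenerate Gaussians. For a binary message and finite sources, it is realizable only when one source is a garbling of the other.
\end{abstract}

\section{Introduction}

Suppose an auditor learns that $0.19$ bits of a decision $M$ are unique to the features $X$ and absent from a protected attribute $Y$. She may ask to see these bits. Is there a random variable of that size, computed from $M$, that $X$ knows and $Y$ does not? Can the rest of $M$ be accounted for in the same way?

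Numbers of this kind come from partial information decomposition (PID), introduced by Williams and Beer~\cite{wb}. A PID consists of non-negative redundant, unique and synergistic terms that obey the sum axioms
\begin{equation}\label{eq:sum}
\begin{aligned}
I(M;X,Y)&=R+\UI_X+\UI_Y+S,\\
I(M;X)&=R+\UI_X,\\
I(M;Y)&=R+\UI_Y.
\end{aligned}
\end{equation}
One degree of freedom remains. Among the many proposals for fixing it, the best known are the original one~\cite{wb} and the BROJA measure of Bertschinger et al.~\cite{broja}.

Gurushankar, Venkatesh and Grover~\cite{gvg} objected that these proposals give amounts without giving variables. They defined unique information as the largest $I(T;X)$ over Markov chains $T-M-(X,Y)$ with $T$ independent of $Y$. This produces a variable, but the resulting redundancy is not symmetric in $X$ and $Y$, so~\eqref{eq:sum} fails. They noted that the usual symmetrization destroys the meaning of $T$, and asked whether relaxing independence could restore symmetry. They also left Gaussian optimality and additivity open.

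Behind these problems lies a more basic one: \emph{which solutions of~\eqref{eq:sum} describe an actual division of the message?} We pose it as a coding problem. We cut $n$ independent copies of $M$ into pieces $T_1,T_2,\dots$. Given the earlier pieces, each piece must be purely redundant, purely unique, purely synergistic or unrelated to the sources. The total impurity must be $o(n)$.

Our contributions are as follows.
\begin{enumerate}
\item For two sources with $I(M;X,Y)<\infty$, a solution of~\eqref{eq:sum} is realizable if and only if
\[
\big(I(M;X)-I(M;Y)\big)^+\le \UI_X\le \UI^*(M:X\backslash Y)
\]
(Theorem~\ref{thm:main}). Here $\UI^*$ is an optimization over Markov relations on a single copy, with any number of rounds.
\item The measure $\UI^*$ has the three properties sought in~\cite{gvg}. It gives a symmetric redundancy, it is additive, and for nondegenerate Gaussians a linear function of $M$ is optimal. On finite alphabets it is continuous, and we give a recursion for it with a convergence rate. For a binary message and finite sources it is an explicit integral.
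\item For a finite message and any number of sources, the whole Williams--Beer decomposition is realizable (Theorem~\ref{thm:wb}).
\item For a binary message and finite sources, the BROJA decomposition is realizable if and only if one source is a garbling of the other (Proposition~\ref{prop:broja}).
\end{enumerate}

Several earlier works represent one kind of information by a variable, such as redundancy~\cite{kolchinsky} or synergy~\cite{rosas}. Rauh~\cite{rauh} proposed reading the terms of a PID as secret sharing schemes, and our pieces are sequential, approximate secrets of this kind. Secret key rates~\cite{ac} were studied as unique informations in~\cite{james,rboj}, where symmetry is again the obstacle. Polar codes give one particular way of cutting a message into pure pieces, and the overlap of the pieces known to two receivers was studied in~\cite{hku,rsh}. To our knowledge, the set of decompositions attainable by \emph{all} ways of cutting has not been determined before.

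Our proofs use random binning and the telescoping identity of multi-user information theory~\cite{ck}, the strong functional representation lemma~\cite{sfrl}, and alternating concave envelopes as in interactive coding~\cite{mi,lcv}.

There are two limitations. First, purity is asymptotic and conditional on earlier pieces, so we do not settle the conjectures of~\cite{gvg} for their exact, one-round definition. Second, for three or more sources, our description of the full realizable set involves many copies.

Section II gives the definitions. Section III proves the coding theorems and evaluates $\UI^*$. Section IV treats the PID axioms, the negative results and some examples.

\section{Notation and Definitions}
\subsection{Notation}
Variables take values in standard Borel spaces. Logarithms are natural, $h$ is the binary entropy, and $a^+=\max(a,0)$. The sources are $X_1,\dots,X_s$, and $X_A=(X_i)_{i\in A}$ for $A\subseteq[s]$. When $s=2$ we call them $X$ and $Y$. Throughout, $I(M;X_{[s]})<\infty$. We write $M^n$ and $X_A^n$ for $n$ independent copies, and $T^j$ for $(T_1,\dots,T_j)$.

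An \emph{access structure} $\cA$ is a family of nonempty subsets of $[s]$ that is closed under supersets. The terms of a PID are indexed by the nonempty access structures~\cite{wb,rauh}. For two sources, $R$, $\UI_X$, $\UI_Y$ and $S$ correspond to $\{X,Y,XY\}$, $\{X,XY\}$, $\{Y,XY\}$ and $\{XY\}$.

\subsection{Definitions of Realizability and Unique Information}

\begin{definition}[Chain]
A \emph{chain} is a finite sequence of \emph{pieces} $T=(T_1,\dots,T_k)$ such that $T-M-X_{[s]}$ is Markov. It is \emph{complete} if $M$ is a function of $T$. Its \emph{increments} are
\[
i_j(A)=I(T_j;X_A\mid T^{j-1}).
\]
For two sources, $x_j$ and $y_j$ denote the increments of $X$ and $Y$.
\end{definition}

\begin{definition}[Realizable decomposition]\label{def:real}
Label each piece of a chain with an access structure $\cA_j$, possibly empty. The \emph{weights} and the \emph{impurity} of the labelled chain are
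\begin{align*}
w(\cA)&=\sum_{j:\,\cA_j=\cA} i_j([s])\qquad(\cA\neq\emptyset),\\
\delta&=\sum_j\sum_A\big|\,i_j(A)-\mathbf 1[A\in\cA_j]\,i_j([s])\,\big|.
\end{align*}
A vector $\Pi$ is \emph{realizable} if for every $\epsilon>0$ there are an $n$ and a complete labelled chain for $n$ copies with $\delta\le n\epsilon$ and $\|w/n-\Pi\|_\infty\le\epsilon$.

For finite $M$, it is \emph{deterministically realizable} if, in addition, the pieces are functions of $M^n$ and, for every $A$,
\begin{gather*}
\sum_j H(T_j)\le nH(M)+n\epsilon,\\
\sum_{j:\,A\in\cA_j}H(T_j\mid X_A^n,T^{j-1})\le n\epsilon .
\end{gather*}
\end{definition}

Small impurity means that the sets in $\cA_j$ know as much about $T_j$ as all the sources together, while the other sets know nothing. In a deterministic realization, $M^n$ is recoded invertibly into nearly independent pieces, and the sets in $\cA_j$ nearly determine $T_j$.

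The realizable set is closed. It is also convex, because chains on independent blocks can be concatenated.

\begin{definition}[Multi-round unique information]
\[
\UI^*(M:X\backslash Y)=\sup_{T}\ \sum_j (x_j-y_j)^+,
\]
where $T$ ranges over all chains for a single copy.
\end{definition}

Appending the piece $M$ cannot decrease the sum, so complete chains suffice. Restricting to one piece with $y_1=0$ gives the TMXY definition of~\cite{gvg}.

\begin{remark}
The conditioning on earlier pieces is needed. Let $X=M$ be a fair bit, and let $Y$ be $M$ flipped with probability $\alpha\in(0,\frac12)$. Every PID has $R=I(M;Y)>0$. But strong data processing gives $I(T;Y^n)\le(1-2\alpha)^2H(T)$ for every function $T$ of $M^n$. So $H(T|Y^n)=o(n)$ forces $H(T)=o(n)$.
\end{remark}

We need one more construction. For a monotone set function $f$ with $f(\emptyset)=0$, and for $\cA\neq\emptyset$, put
\[
\Lambda[f](\cA)=\Big(\min_{A\in\cA}f(A)-\max_{A\notin\cA}f(A)\Big)^+ .
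\]
This is the length of the set of levels $r>0$ at which $\{A:f(A)\ge r\}=\cA$. Hence
\begin{equation}\label{eq:layer}
\sum_{\cA:\ A\in\cA,\ B\notin\cA}\Lambda[f](\cA)=\big(f(A)-f(B)\big)^+ .
\end{equation}
The map $\Lambda$ is positively homogeneous and $2$-Lipschitz in the maximum norm. For a chain $T$, define
\[
\Pi_T=\sum_j\Lambda[i_j].
\]
If $T$ is complete, then~\eqref{eq:layer} with $B=\emptyset$ gives the sum axioms $\sum_{\cA\ni A}\Pi_T(\cA)=I(M;X_A)$.

\begin{remark}[Splitting by histories]\label{rem:split}
Let $T$ be finite-valued. Replace $T_j$ by one piece for each value $t$ of $T^{j-1}$, equal to $T_j$ if $T^{j-1}=t$ and constant otherwise. The new chain $T'$ satisfies
\[
\Pi_{T'}=\sum_{j,t}P(T^{j-1}=t)\,\Lambda\big[I(T_j;X_{\bullet}\mid T^{j-1}=t)\big].
\]
\end{remark}

\section{Results}

We first show that $\UI^*$ gains nothing from coding across copies. Let $U_k$ be the supremum defining $\UI^*$, restricted to chains with at most $k$ pieces.

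\begin{theorem}[Independent sums]\label{thm:add}
If $(M,X,Y)$ and $(M',X',Y')$ are independent, then
\begin{multline*}
\UI^*(MM':XX'\backslash YY')\\=\UI^*(M:X\backslash Y)+\UI^*(M':X'\backslash Y').
\end{multline*}
Moreover, each $U_k$ is subadditive.
\end{theorem}
\begin{proof}
Concatenating two independently generated chains gives ``$\ge$''. For the reverse, let $T$ be a chain for the product. Add and subtract $I(T_j;Y,X'|T^{j-1})$ to get
\begin{align*}
&I(T_j;XX'|T^{j-1})-I(T_j;YY'|T^{j-1})\\
&\quad=\big[I(T_j;X|X',T^{j-1})-I(T_j;Y|X',T^{j-1})\big]\\
&\qquad+\big[I(T_j;X'|Y,T^{j-1})-I(T_j;Y'|Y,T^{j-1})\big].
\end{align*}
The sequence $((X',T_1),T_2,\dots,T_k)$ is a chain for $(M,X,Y)$. Since $X'$ is independent of $(X,Y)$, its $j$th increment difference is the first bracket. In the same way, the second bracket belongs to the chain $((Y,T_1),T_2,\dots,T_k)$ for $(M',X',Y')$. Apply $(a+b)^+\le a^++b^+$ and sum over $j$.
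\end{proof}

Next we show that every chain can be made pure.

\begin{theorem}[Purification]\label{thm:pure}
For any number of sources, $\Pi$ is realizable if and only if it is a limit of vectors $\Pi_T/n$, where $n\ge1$ and $T$ is a complete chain for $n$ copies. If $M$ is finite, every realizable $\Pi$ is deterministically realizable.
\end{theorem}
\begin{proof}
The map $\Lambda$ sends the function $A\mapsto c\,\mathbf 1[A\in\cA]$ to the vector with entry $c$ at $\cA$ and zero elsewhere. So every labelled chain has $\|\Pi_T-w\|_\infty\le2\delta$. This proves necessity.

For sufficiency, treat the $n$ copies as one. It is then enough to realize $\Pi_T$ for a complete chain $T=(T_1,\dots,T_k)$.

\emph{Step 1: quantization.} Let $V_j$ be a finite quantization of $T_j$. As the quantizations are refined, $I(V^j;X_A)\to I(T^j;X_A)$ for all $j$ and $A$. We may therefore assume that $\Pi_V$ is arbitrarily close to $\Pi_T$ and that $I(M;X_{[s]}|V)$ is arbitrarily small. Below, $i_j$ denotes the increments of $V$.

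\emph{Step 2: hashing.} Take $n$ copies, and let $\mathbf V_j$ collect the copies of $V_j$. We reveal $\mathbf V_1,\dots,\mathbf V_k$ in turn, each in several pieces. Fix $j$ and put
\[
a(A)=H(V_j\mid X_A,V^{j-1}),
\]
so that $i_j(A)=a(\emptyset)-a(A)$. List the distinct numbers in $\{0\}\cup\{a(A):A\subseteq[s]\}$ as $0=r_0<\dots<r_L=a(\emptyset)$.

Assign a bit string to each value of $\mathbf V_j$, and let $F_l$ be the first $\lfloor nr_l/\log2\rfloor$ bits of the string of $\mathbf V_j$. By Lemma~\ref{lem:hash}, there is an assignment such that, for all $l$ and $A$,
\[
H(F_l\mid X_A^n,\mathbf V^{j-1})=n\min\{r_l,a(A)\}+o(n).
\]
For $l=1,\dots,L$, let the $l$th piece consist of the bits of $F_l$ beyond $F_{l-1}$. Label it $\{A:a(A)\le r_{l-1}\}$, which is an access structure.

Given $X_A^n$ and all earlier pieces, this piece has entropy $o(n)$ if $A$ is in the label. For all other $A$, including $A=\emptyset$, the entropy is $n(r_l-r_{l-1})+o(n)$. Its increments are therefore $n(r_l-r_{l-1})+o(n)$ on the label and $o(n)$ off it.

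The label equals $\{A:i_j(A)\ge r\}$ whenever $a(\emptyset)-r\in[r_{l-1},r_l)$. So these $L$ pieces have weights $n\Lambda[i_j]+o(n)$ and impurity $o(n)$. End the stage with the piece $\mathbf V_j$, which has conditional entropy $o(n)$, and give it the empty label.

After stage $k$, append $M^n$ with the empty label. This adds at most $2^snI(M;X_{[s]}|V)$ to the impurity. Hence $\Pi_T$ is realizable.

\emph{Step 3: finite $M$.} By Lemma~\ref{lem:derand}, we can replace $V$ by a chain of functions of a block $M^N$, with almost the same increments per copy. Append $M^N$, whose increments per copy are then small, and apply Step 2 to this chain.

All pieces are now functions of the message block, which we again write as $M^n$. Step 2 gives the required bound on their conditional entropies.

Finally, recode each piece $W$ as its rank $K$ in order of decreasing conditional probability given the earlier pieces. This changes no conditional quantity. Since $K\le1/P(W|\text{past})$ and $K\le|\cM|^n$, comparison with the distribution proportional to $1/K$ gives
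\[
H(K)\le H(W|\text{past})+\log(1+n\log|\cM|).
\]
The number of pieces does not depend on $n$, so their entropies sum to at most $nH(M)+o(n)$.
\end{proof}

The main result follows.

\begin{theorem}[Realizable decompositions]\label{thm:main}
For two sources with $I(M;X,Y)<\infty$, the vector $(R,\UI_X,\UI_Y,S)$ is realizable if and only if it satisfies~\eqref{eq:sum} and
\[
\big(I(M;X)-I(M;Y)\big)^+\le\UI_X\le\UI^*(M:X\backslash Y).
\]
For any number of sources and all $A,B\subseteq[s]$,
\begin{equation}\label{eq:pair}
\max_{\Pi\ \mathrm{realizable}}\ \sum_{\cA:\,A\in\cA,\,B\notin\cA}\!\!\Pi(\cA)=\UI^*(M:X_A\backslash X_B).
\end{equation}
\end{theorem}
\begin{proof}
For $\Pi=\Pi_T/n$, equation~\eqref{eq:layer} shows that the sum in~\eqref{eq:pair} is $\frac1n\sum_j(i_j(A)-i_j(B))^+$. By Theorem~\ref{thm:add}, this is at most $\UI^*(M:X_A\backslash X_B)$. Chains with $n=1$ approach that value. Theorem~\ref{thm:pure} and compactness of the realizable set now give~\eqref{eq:pair}.

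Let $s=2$. By Theorem~\ref{thm:pure}, a realizable vector is non-negative and satisfies~\eqref{eq:sum}. This gives the lower bound on $\UI_X$, and the chain $T=(M)$ attains it. The upper bound holds and is attained by~\eqref{eq:pair}. Convexity gives all intermediate values, and~\eqref{eq:sum} determines the other three terms.
\end{proof}

For finite $M$ with distribution $p$, let
\[
d_m(A)=D(P_{X_A|M=m}\,\|\,P_{X_A})
\]
be the specific information. The Williams--Beer decomposition is $\Pi_{\rm WB}=\sum_mp(m)\Lambda[d_m]$. Indeed, summing it over the access structures that contain $A_1,\dots,A_r$ gives their redundancy $\sum_mp(m)\min_id_m(A_i)$.

\begin{theorem}\label{thm:wb}
If $M$ is finite, then $\Pi_{\rm WB}$ is deterministically realizable for any number of sources.
\end{theorem}
\begin{proof}
Assume that $p$ has full support, and fix a small $\eta>0$. A \emph{sweep} runs through the values $m$ in a fixed order and emits one binary piece for each. The piece for $m$ equals $1$ with probability $\eta$ if $M=m$, and equals $0$ otherwise. Make $L$ sweeps with fresh randomness, append $M$, and split by histories as in Remark~\ref{rem:split}.

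Histories containing a $1$ determine $M$ and contribute nothing. The all-zero history of $l$ full sweeps has probability $(1-\eta)^l$, and its posterior is exactly $p$. During the next sweep, the probability and the posterior of the all-zero history change by factors $1+O(\eta)$.

Write the conditional increment of the piece for $m$ as an average of two divergences, one for each output. Output $1$ contributes $\eta p(m)d_m(A)+O(\eta^2)$. Output $0$ moves the posterior by $O(\eta)$, so it contributes $O(\eta^2)$. The last piece has increments at most $(1-\eta)^LH(M)$. Therefore
\[
\Pi_T=\sum_{l<L}(1-\eta)^l\big(\eta\,\Pi_{\rm WB}+O(\eta^2)\big)+O\big((1-\eta)^L\big).
\]
Let $L\to\infty$ and then $\eta\to0$, and apply Theorem~\ref{thm:pure}.
\end{proof}

We now evaluate $\UI^*$, beginning with finite alphabets. Fix the channels from $M$ to $X$ and $Y$. Let $\sI_X(p)$, $\sI_Y(p)$ and $\UI^*(p)$ denote $I(M;X)$, $I(M;Y)$ and $\UI^*(M:X\backslash Y)$ under the prior $p$. Put $\Delta=\sI_X-\sI_Y$. With $\conc$ the upper concave envelope on the simplex, define $\Phi_0=0$ and
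\[
\Phi_k=\begin{cases}\Delta+\conc(\Phi_{k-1}-\Delta),&k\text{ odd},\\ \conc\Phi_{k-1},&k\text{ even}.\end{cases}
\]

\begin{theorem}[Finite alphabets]\label{thm:finite}
If $M$, $X$ and $Y$ are finite, then $\UI^*(\cdot)$ is the least function $\Phi\ge0$ such that $\Phi$ and $\Phi-\Delta$ are both concave. For $k\ge2$,
\[
0\le\UI^*-\Phi_k\le C\,k^{-1/(|\cM|+2)}\log k,
\]
where $C$ is a computable constant depending only on $|\cM|$.
\end{theorem}
\begin{proof}
Call such a function $\Phi$ admissible. The posteriors $p_j=P_{M|T^j}$ of a chain form a martingale, and
\begin{equation}\label{eq:mart}
x_j-y_j=\E[\Delta(p_{j-1})-\Delta(p_j)].
\end{equation}
For admissible $\Phi$, Jensen's inequality applied to $\Phi$ and to $\Phi-\Delta$ gives $(x_j-y_j)^+\le\E[\Phi(p_{j-1})-\Phi(p_j)]$. Summing yields $\UI^*\le\Phi$.

Every way of writing a prior as a finite mixture is the posterior distribution of some piece. Unrolling the recursion with~\eqref{eq:mart} therefore gives
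\begin{equation}\label{eq:unroll}
\Phi_k=\sup_{T_1,\dots,T_k}\ \sum_{j:\ k-j\text{ even}}(x_j-y_j)\ \le\ U_k\le\UI^* .
\end{equation}
The sequence $\Phi_k$ increases. Its limit is concave by the even steps, and the limit minus $\Delta$ is concave by the odd steps. So the limit is admissible and equals $\UI^*$.

For the rate, let $d=|\cM|-1$ and $0<\eta\le\frac12$. Let $W$ have a fixed smooth density $\rho$, compactly supported inside the simplex. Put
\[
(Kf)(p)=\E f\big((1-\eta)p+\eta W\big).
\]
We use three facts about $K$.

(i) $K$ preserves concavity. By Lemma~\ref{lem:cont}, it changes each of $\Phi_j$, $\sI_X$ and $\sI_Y$ by at most $2\omega$, where $\omega=\eta\log|\cM|+h(\eta)$.

(ii) $\sI_X-K\sI_X$ is concave, and likewise for $Y$. To see this, let a subscript $X$ denote the image under the channel. Along a direction $v$, the second derivative of $\sI_X$ is $-\sum_xv_X^2/p_X$. That of $K\sI_X$ is
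\[
-(1-\eta)^2\,\E\sum_x\frac{v_X^2}{(1-\eta)p_X+\eta W_X},
\]
which is no smaller.

(iii) The Hessian of $Kf$ has norm at most $C_1\eta^{-d-2}\int|f|$. This follows by differentiating
\[
Kf(p)=\eta^{-d}\!\int f(u)\,\rho\big((u-(1-\eta)p)/\eta\big)\,du .
\]

Since $0\le\Phi_j\le\log|\cM|$, some even $j<k$ satisfies $\int(\Phi_{j+1}-\Phi_j)\le C_2/k$. By (iii), the Hessian of $e=K(\Phi_{j+1}-\Phi_j)$ has norm at most $\beta=C_1C_2\eta^{-d-2}/k$. Set $b(p)=\beta(1-\|p\|_2^2)$ and
\[
\Psi=K\Phi_j+(\sI_X-K\sI_X)+b+2\omega .
\]
Then $\Psi$ is non-negative and concave. The function
\[
\Psi-\Delta=K(\Phi_{j+1}-\Delta)+(\sI_Y-K\sI_Y)+(b-e)+2\omega
\]
is also concave. Hence $\UI^*\le\Psi\le\Phi_k+6\omega+\beta$. Take $\eta=\frac12k^{-1/(d+3)}$.
\end{proof}

By~\eqref{eq:unroll}, $\Phi_1=\sup_T[I(T;X)-I(T;Y)]$, which is a penalized form of the relaxation suggested in~\cite{gvg}. The next term, $\Phi_2$, is the one-way secret key rate~\cite{ac}.

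\begin{theorem}[Gaussian case]\label{thm:gauss}
Let $M,X,Y$ be jointly Gaussian with nonsingular covariance, and let $\lambda_i$ be the eigenvalues of $\Sigma_{M|X}^{-1}\Sigma_{M|Y}$. Then
\[
\UI^*(M:X\backslash Y)=\tfrac12\sum_i(\log\lambda_i)^+ .
\]
The supremum over all chains is attained by one piece that is a linear function of $M$.
\end{theorem}
\begin{proof}
Choose coordinates for $M$ in which $\Sigma_{M|Y}=I$ and $\Sigma_{M|X}=\operatorname{diag}(1/\lambda_i)$. Let $T$ consist of the coordinates with $\lambda_i>1$. Comparing conditional covariances gives $I(T;X)-I(T;Y)=\frac12\sum_i(\log\lambda_i)^+$.

For the converse we enhance both sources. Let $J=\operatorname{diag}(\max(1,\lambda_i))$. Form $\tilde X$ by adjoining to $X$ the observation $(J-\Sigma_{M|X}^{-1})^{1/2}M$ in independent standard Gaussian noise. Form $\tilde Y$ from $Y$ in the same way.

Both have posterior covariance $J^{-1}$. Their posterior means are therefore sufficient statistics with the same joint law with $M$. So every chain has $\tilde x_j=\tilde y_j\ge\max(x_j,y_j)$. For a complete chain,
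\begin{align*}
\sum_j(x_j-y_j)^+&\le\sum_j(\tilde y_j-y_j)\\
&=I(M;\tilde Y)-I(M;Y)=\tfrac12\log\det J.\qedhere
\end{align*}
\end{proof}

This expression is already known as the Gaussian one-way key rate~\cite{wo} and as the Gaussian BROJA unique information~\cite[Thm.~1]{sgp}. By Theorem~\ref{thm:main}, the BROJA decomposition of a nondegenerate Gaussian triple is therefore realizable.

Finally, let $M\in\{0,1\}$ with $P(M=1)=p\in(0,1)$, and let the sources be finite. Define $g(t)=\min(p,t)-pt$ and the Fisher information
\[
q_t(A)=\sum_{x_A}\frac{\big(P(x_A|1)-P(x_A|0)\big)^2}{tP(x_A|1)+(1-t)P(x_A|0)},\qquad 0<t<1.
\]
By data processing, $q_t(A)$ is monotone in $A$ and at most $1/(t(1-t))$. It is a rational function of $t$.

\begin{theorem}[Binary message]\label{thm:binary}
For a binary message and any number of finite sources,
\[
\UI^*(M:X_A\backslash X_B)=\int_0^1\big(q_t(A)-q_t(B)\big)^+g(t)\,dt .
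\]
The decomposition $\Pi_{\rm F}=\int_0^1\Lambda[q_t]\,g(t)\,dt$ is realizable, and it attains~\eqref{eq:pair} for all $A$ and $B$ simultaneously.
\end{theorem}
\begin{proof}
As a function of the prior $u$, the information $I(M;X_A)$ vanishes at $0$ and $1$ and has second derivative $-q_u(A)$. It therefore equals $\int q_t(A)(\min(u,t)-ut)\,dt$. For a chain with posteriors $p_j=P(M=1|T^j)$, this gives
\begin{equation}\label{eq:local}
\begin{aligned}
i_j(A)&=\int q_t(A)\,\ell_j(t)\,dt,\\
\ell_j(t)&=\E\big[\min(p_{j-1},t)-\min(p_j,t)\big].
\end{aligned}
\end{equation}
Each $\ell_j$ is non-negative and $1$-Lipschitz. For a complete chain, $\sum_j\ell_j=g$. This proves ``$\le$'' in the formula. By~\eqref{eq:layer} and~\eqref{eq:pair}, it remains to realize $\Pi_{\rm F}$.

Take a finite grid containing $0$, $p$ and $1$. Let $p_0=p,p_1,\dots,p_k$ be the nearest-neighbor martingale walk on the grid, absorbed at $0$ and $1$. Drawing $M$ with bias $p_k$ makes this walk a chain with posteriors $p_j$. Append $M$ and split by histories.

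A step from the grid point $u$ contributes $\Lambda[\int q_t\,\ell^u(t)dt]$. Here $\ell^u\ge0$ depends only on $u$ and vanishes outside the two grid intervals adjacent to $u$. Let $g_u$ be $\ell^u$ times the expected total number of visits to $u$. The walk is absorbed almost surely. Hence $\sum_ug_u=g$, and as $k\to\infty$,
\[
\Pi_T\to\sum_u\Lambda\Big[\int q_t\,g_u(t)\,dt\Big].
\]
The function $t(1-t)q_t$ is bounded and rational, hence uniformly continuous. The measure $g(t)\,dt/(t(1-t))$ is finite. Since $\Lambda$ is homogeneous and Lipschitz, the last sum tends to $\Pi_{\rm F}$ as the mesh tends to zero. Apply Theorem~\ref{thm:pure}.
\end{proof}

\section{Properties}

Recall that $\UI^{\rm BROJA}=\inf_QI_Q(M;X|Y)$, where $Q$ ranges over joint laws with the given $(M,X)$ and $(M,Y)$ marginals~\cite{broja}.

\subsection{Non-Negativity, Symmetry and Continuity}

\begin{proposition}\label{prop:basic}
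The measure $\UI^*$ defines a non-negative solution of~\eqref{eq:sum}. In particular, its redundancy is symmetric. Also $\UI^*\le\UI^{\rm BROJA}$, with equality if $Y$ is a function of $M$.
\end{proposition}
\begin{proof}
Every complete chain satisfies
\[
\sum_j(x_j-y_j)^+-\sum_j(y_j-x_j)^+=I(M;X)-I(M;Y).
\]
The two suprema thus differ by the same amount, which is symmetry. Next, $(x_j-y_j)^+$ is at most $x_j$ and at most $I(T_j;X|Y,T^{j-1})$. Summing gives $\UI^*\le I(M;X)$ and $\UI^*\le I(M;X|Y)$, so $R,S\ge0$.

Since $\UI^*$ depends only on the two marginals, it is at most $I_Q(M;X|Y)$ for every $Q$. If $Y$ is a function of $M$, the chain $(Y,M)$ attains $I(M;X|Y)$.
\end{proof}

For finite $M$, Lemma~\ref{lem:cont} shows that $\UI^*$ is continuous in the joint law. Among the decompositions surveyed in~\cite{cont}, only BROJA is both continuous and additive.

\begin{proposition}\label{prop:unique}
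On finite alphabets, $\UI^*$ defines the only PID that is always realizable and whose two unique informations are concave in the prior. For a prior of full support, $\UI^*(M:X\backslash Y)=0$ if and only if $Y$ is less noisy than $X$.
\end{proposition}
\begin{proof}
Realizability gives $\UI_X\le\UI^*$ by Theorem~\ref{thm:main}. Concavity of $\UI_X$ and of $\UI_Y=\UI_X-\Delta$ gives $\UI_X\ge\UI^*$ by Theorem~\ref{thm:finite}. The same theorems show that $\UI^*$ has both properties.

A non-negative concave function that vanishes at an interior point vanishes identically. By Theorem~\ref{thm:finite}, $\UI^*\equiv0$ exactly when $\sI_Y-\sI_X$ is concave. This concavity is equivalent to $Y$ being less noisy than $X$~\cite{vandijk}.
\end{proof}

Concavity in the prior says that announcing something about $M$ cannot increase unique information on average.

\subsection{Counterexamples to Realizability}

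A less noisy channel need not have the other channel as a garbling~\cite{ck}. By Proposition~\ref{prop:unique}, no PID in which $\UI_X$ vanishes only when $X$ is a garbling of $Y$ can always be realizable. For BROJA we can say more.

\begin{proposition}\label{prop:broja}
For a binary message and finite sources, the BROJA decomposition is realizable if and only if one of $P_{X|M}$ and $P_{Y|M}$ is a garbling of the other.
\end{proposition}
\begin{proof}
If one channel is a garbling of the other, then one BROJA unique information vanishes. This is the lower endpoint in Theorem~\ref{thm:main}.

Conversely, realizability forces $\UI^{\rm BROJA}=\UI^*$. Let $Q$ be a minimizer, and compute $q_t(XY)$ under $Q$. Theorem~\ref{thm:binary} gives
\begin{multline*}
0=I_Q(M;X|Y)-\UI^*\\=\int\big[q_t(XY)-\max\{q_t(X),q_t(Y)\}\big]g(t)\,dt .
\end{multline*}
The bracket is continuous and non-negative, so it vanishes on $(0,1)$. Thus the rational function $q_t(XY)$ agrees with one of the other two, say $q_t(X)$, at infinitely many points, and hence everywhere. Then $I_Q(M;Y|X)=0$, so $P_{Y|M}$ is a garbling of $P_{X|M}$.
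\end{proof}

\subsection{No Fixed Number of Rounds Suffices}

The next bound resembles the round-complexity bound for the AND function in~\cite{bgpw}.

\begin{proposition}\label{prop:rounds}
Let $M$ be binary and $X,Y$ finite. Suppose that $q_t(X)-q_t(Y)$ changes sign at a zero $t_0\in(0,1)$ of order $r$. Then there is $c>0$ such that, for all $n$ and $k$, every chain with $k$ pieces for $n$ copies satisfies
\[
\frac1n\sum_j(x_j-y_j)^+\le\UI^*-c\,k^{-(r+1)} .
\]
Moreover, for every $k\ge1$, the measure $\Phi_k$ gives an asymmetric redundancy for these channels at some prior.
\end{proposition}
\begin{proof}
By subadditivity of $U_k$, take $n=1$. Append $M$, and put $f(t)=q_t(X)-q_t(Y)$. By~\eqref{eq:local}, the shortfall from $\UI^*$ is
\[
\sum_{j=1}^{k+1}\min\Big\{\int f^+\ell_j,\ \int(-f)^+\ell_j\Big\}.
\]
Choose $\theta\in(0,\frac12]$ and $c_1>0$ so that $|f(t)|\ge c_1|t-t_0|^r$ on $[t_0-\theta,t_0+\theta]\subset(0,1)$. Let $a_j=\ell_j(t_0)\le1$. Since $\ell_j$ is $1$-Lipschitz, $\ell_j\ge a_j/2$ within distance $\theta a_j$ of $t_0$. Both integrals are therefore at least $c_2a_j^{r+2}$, for a constant $c_2>0$. As $\sum_ja_j=g(t_0)>0$, convexity gives the bound.

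Now let $\Phi_k'$ be $\Phi_k$ with $X$ and $Y$ interchanged. Symmetry at every prior would mean $\Phi_k-\Phi'_k=\Delta$. For even $k$, both $\Phi_k$ and $\Phi_k'$ are concave. For odd $k$, both $\Phi_k-\Delta$ and $\Phi_k'+\Delta$ are concave. In either case $\Phi_k$ would be admissible, so $U_k\ge\Phi_k\ge\UI^*$. This contradicts the bound.
\end{proof}

The case $k=2$ is the asymmetry of the one-way key rate, which was reported in~\cite{rboj}. The case $k=1$ shows that penalizing leakage does not by itself restore symmetry. For nondegenerate Gaussians it does, by Theorem~\ref{thm:gauss}.

\subsection{Binary Examples}

Let $M$ and $N$ be independent fair bits, and set $X=MN$ and $Y=(1-M)N$. We call this example GATE. Here
\[
q_t(X)=\frac1{t(2-t)},\qquad q_t(Y)=\frac1{1-t^2},
\]
and the two cross at $t=\frac12$. Theorem~\ref{thm:binary} gives
\[
\UI^*=\int_0^{1/2}\frac t2\Big(\frac1{t(2-t)}-\frac1{1-t^2}\Big)dt=\frac14\log\frac43,
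\]
or about $0.104$ bits. The two marginals determine the joint law, so $\UI^{\rm BROJA}=I(M;X|Y)\approx0.189$ bits. The auditor of Section I can thus be shown only about $55\%$ of the reported amount. BROJA assigns this example no synergy, but every realizable decomposition has $S>0.084$ bits.

For COPY, let $M=(X,Y)$ with independent fair bits $X$ and $Y$. The chain $(X,Y)$ has two unique pieces. The chain $(X\oplus Y,X)$ has one synergistic piece and one redundant piece. So the conflicting values of~\cite{broja} and~\cite{wb} on this example are the two ends of the realizable interval. Table~\ref{tab} collects the examples.

\begin{table}[t]
\centering
\caption{$\UI_X$ in bits. In each column, the realizable values are those from $0$ to $\UI^*$.}\label{tab}
\begin{tabular}{r|ccccc}
\toprule
&RDN&XOR&AND&COPY&GATE\\
\midrule
Williams--Beer&0&0&0&0&0.104\\
$\UI^*$&0&0&0&1&0.104\\
BROJA&0&0&0&1&0.189\\
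\bottomrule
\end{tabular}
\end{table}

\section{Discussion and conclusions}

A PID can be both consistent and represented by random variables, provided that the variables are extracted in sequence from many copies. For two sources, Theorem~\ref{thm:main} lists all such decompositions. The one with the most unique information is additive and has a Gaussian optimizer in the nondegenerate Gaussian case. Realizability also gives a test for existing measures. On finite alphabets, the Williams--Beer measure always passes it, while BROJA can fail it.

Two questions remain open. For three or more sources, equation~\eqref{eq:pair} gives the extent of the realizable set in the pairwise directions, but we have no single-copy description of the whole set. Also, our pieces are extracted from the message, as in the TMXY definition of~\cite{gvg}. Interchanging $M$ and $X$ gives an additive multi-round version of their MYXT definition, but the proof of symmetry does not carry over to it.

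\appendix

\subsection{Lemmas for the Coding Theorem}

\begin{lemma}\label{lem:hash}
Let $U$ be finite-valued. Fix finitely many pairs $(W,r)$, where $W$ is jointly distributed with $U$ and $r\ge0$. One can assign bit strings to the values of $U^n$ so that, for all these pairs, the prefix $F$ of length $b=\lfloor nr/\log2\rfloor$ satisfies
\[
H(F|W^n)=n\min\{r,H(U|W)\}+o(n).
\]
\end{lemma}
\begin{proof}
Every assignment has $H(F|W^n)\le n\min\{r,H(U|W)\}$. Choose all bits independently and uniformly. For fixed $(u^n,w^n)$, the conditional probability given $w^n$ of the prefix assigned to $u^n$ has mean at most $P(u^n|w^n)+2^{-b}$. By Jensen's inequality, the mean of $H(F|W^n)$ is at least
\[
\E\min\{-\log P(U^n|W^n),\ b\log2\}-\log2 .
\]
By the law of large numbers in $L^1$, this is $n\min\{r,H(U|W)\}-o(n)$. The finitely many deficits are non-negative and their sum has mean $o(n)$. Hence one assignment makes all of them $o(n)$.
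\end{proof}

\begin{lemma}\label{lem:derand}
Let $M$ be finite, let $V=(V_1,\dots,V_k)$ be a finite-valued chain, and let $\epsilon>0$. For some $N$, there is a chain of $k$ functions of $M^N$ whose increments, divided by $N$, are within $\epsilon$ of those of $V$.
\end{lemma}
\begin{proof}
The strong functional representation lemma~\cite{sfrl} states the following. For any pair $(U,W)$ with $I(U;W)<\infty$, one can write $W=\phi(U,Z)$ with $Z$ independent of $U$ and, in bits,
\[
H(W|Z)\le I(U;W)+\log_2(I(U;W)+1)+4.
\]

Let boldface denote $m$ copies. Apply this to the conditional law of $(\mathbf M,\mathbf V_j)$ given each value of $\mathbf V^{j-1}$, using independent auxiliary variables for all $j$ and all values. Let $Z$ collect them. Then $Z$ is independent of the message and the sources, and $\mathbf V$ is a function of $(\mathbf M,Z)$. Summing the entropy bounds gives
\[
I(\mathbf M;\mathbf V^j,Z)=H(\mathbf V^j|Z)\le I(\mathbf M;\mathbf V^j)+O(\log m).
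\]
Thus $I(\mathbf X_A;Z|\mathbf V^j)\le I(\mathbf M;Z|\mathbf V^j)=O(\log m)$, and so
\[
I(\mathbf V^j;\mathbf X_A|Z)=m\,I(V^j;X_A)+O(\log m).
\]

Each value of $Z$ selects one of finitely many deterministic chains. Their average increments are $m$ times those of $V$, up to $O(\log m)$. Take $m$ large. Use these chains on independent blocks, in rational proportions close to their probabilities. Merge the $j$th pieces of all blocks into one piece, so that the increments add.
\end{proof}

\subsection{A Lemma for Continuity}

The proof uses the mixture argument of~\cite{winter}.

\begin{lemma}\label{lem:cont}
Let $M$ be finite, and put $\omega=\eta\log|\cM|+h(\eta)$. If two laws of $(M,X,Y)$ are within total variation distance $\eta\le\frac12$, then their values of $\UI^*$ differ by at most $2\omega$. The same holds for $I(M;X)$, for $I(M;Y)$, and for the supremum in~\eqref{eq:unroll}.
\end{lemma}
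\begin{proof}
Fix a channel from $M$ to $T$ and a set $J$ of indices. Put
\[
C_X=\sum_{j\in J}I(T_j;M|X,T^{j-1})\in[0,\log|\cM|].
\]
Consider a mixture of two laws, with mixing indicator $B$. Since $T$ is generated from $M$ alone,
\begin{multline*}
I(T_j;M|X,T^{j-1})=I(T_j;M|X,T^{j-1},B)\\+I(T_j;B|X,T^{j-1}).
\end{multline*}
The last terms sum to a number in $[0,H(B)]$.

The two given laws can be written as $(1-\eta)\mu+\eta\mu'$ and $(1-\eta)\mu+\eta\mu''$. Their values of $C_X$ therefore differ by at most $\omega$, and likewise for $C_Y$. Finally, $\sum_{j\in J}(x_j-y_j)=C_Y-C_X$. Taking suprema proves the claims for $\UI^*$ and~\eqref{eq:unroll}. For the mutual informations, take $T=(M)$ and make the other source constant.
\end{proof}

\begin{thebibliography}{99}
\bibitem{wb} P.~L. Williams and R.~D. Beer, ``Nonnegative decomposition of multivariate information,'' arXiv:1004.2515, 2010.
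\bibitem{broja} N.~Bertschinger, J.~Rauh, E.~Olbrich, J.~Jost, and N.~Ay, ``Quantifying unique information,'' \emph{Entropy}, vol.~16, no.~4, 2014.
\bibitem{gvg} K.~Gurushankar, P.~Venkatesh, and P.~Grover, ``Extracting unique information through Markov relations,'' arXiv preprint, Oct.\ 2022.
\bibitem{kolchinsky} A.~Kolchinsky, ``A novel approach to the partial information decomposition,'' \emph{Entropy}, vol.~24, no.~3, 2022.
\bibitem{rosas} F.~Rosas, P.~Mediano, B.~Rassouli, and A.~Barrett, ``An operational information decomposition via synergistic disclosure,'' arXiv:2001.10387, 2020.
\bibitem{rauh} J.~Rauh, ``Secret sharing and shared information,'' \emph{Entropy}, vol.~19, no.~11, 2017.
\bibitem{ac} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography. I. Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~4, 1993.
\bibitem{james} R.~G. James, J.~Emenheiser, and J.~P. Crutchfield, ``Unique information and secret key agreement,'' \emph{Entropy}, vol.~21, no.~1, 2019.
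\bibitem{rboj} J.~Rauh, P.~K. Banerjee, E.~Olbrich, and J.~Jost, ``Unique information and secret key decompositions,'' arXiv:1901.08007, 2019.
\bibitem{hku} S.~H. Hassani, S.~B. Korada, and R.~Urbanke, ``The compound capacity of polar codes,'' arXiv:0907.3291, 2009.
\bibitem{rsh} J.~M. Renes, D.~Sutter, and S.~H. Hassani, ``Alignment of polarized sets,'' arXiv:1411.7925, 2014.
\bibitem{ck} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.
\bibitem{sfrl} C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, 2018.
\bibitem{mi} N.~Ma and P.~Ishwar, ``The infinite-message limit of two-terminal interactive source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~7, 2013.
\bibitem{lcv} J.~Liu, P.~Cuff, and S.~Verd\'u, ``Secret key generation with limited interaction,'' arXiv:1601.00899, 2016.
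\bibitem{wo} S.~Watanabe and Y.~Oohama, ``Secret key agreement from vector Gaussian sources by rate limited public communication,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~6, no.~3, 2011.
\bibitem{sgp} O.~Sheelo, T.~Golan, and A.~Pakman, ``Gaussian BROJA partial information decomposition in closed form,'' arXiv:2610.13464, 2026.
\bibitem{cont} J.~Rauh, P.~K. Banerjee, E.~Olbrich, G.~Mont\'ufar, and J.~Jost, ``Continuity and additivity properties of information decompositions,'' arXiv:2204.10982, 2022.
\bibitem{vandijk} M.~van Dijk, ``On a special class of broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~2, 1997.
\bibitem{bgpw} M.~Braverman, A.~Garg, D.~Pankratov, and O.~Weinstein, ``From information to exact communication,'' in \emph{Proc. STOC}, 2013.
\bibitem{winter} A.~Winter, ``Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints,'' \emph{Commun. Math. Phys.}, vol.~347, 2016.
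\end{thebibliography}

\end{document}
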